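# Hawkes networks at equilibrium around a stable limit cycle: expansions to all orders and perfect simulation at bounded cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider cyclic mean-field networks of $N$ Hawkes neurons with Erlang kernels and bounded positive Lipschitz rates. The mean-field equation is assumed to have a linearly stable periodic orbit, near which the rates are smooth. First, the invariant laws of the network and of its diffusion approximation, conditioned on a neighbourhood of the orbit, are expanded in total variation to all orders in $N^{-1/2}$. Second, their distance is shown to be $c_*N^{-1/2}+O(N^{-1})$ with an explicit $c_*>0$, while smooth observables agree up to $O(N^{-2})$. Third, for large $N$ and rates with bounded derivatives of all orders, the conditioned invariant law of the network is sampled exactly in an expected number of real-number operations that is bounded in $N$. Evaluating one of finitely many $N$-independent functions attached to the orbit counts as one operation. When the basin of the orbit is dense, all three results hold without conditioning.

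**Keywords:** Hawkes processes, piecewise deterministic Markov processes, limit cycles, invariant measures, diffusion approximation, perfect simulation

**Classification:** 60G55, 60J25, 60F05, 65C05, 65C40

## Introduction

A large network of neurons can sustain a rhythm that none of its neurons has alone. Ditlevsen and Löcherbach (2017) described this with populations of Hawkes processes coupled in a cycle. For Erlang memory kernels the network is summarized by a piecewise deterministic Markov process (PDMP), called the Markovian cascade. Its mean-field limit may have a stable periodic orbit, and its fluctuations are approximated by a hypoelliptic diffusion.

Chevallier, Melnykova and Tubikanec (2020) compared the two processes. They proved a pathwise error bound of order $e^{CT}\log N/N$ on $[0,T]$, complementing the weak bound $Ct/N^2$ of Ditlevsen and Löcherbach. They simulated the cascade exactly, at a cost proportional to $N$, and the diffusion approximately, at a cost free of $N$. Over long runs the two empirical densities were almost indistinguishable. This leaves two questions. How accurate is the diffusion at equilibrium, where both error bounds are void? And is it necessary to give up exactness to obtain a cost free of $N$?

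The difficulty comes from the oscillation. Near a stable *fixed point*, density-dependent chains have equilibrium approximations in total variation (Barbour, Luczak and Xia, 2018) and couplings over very long times (Prodhomme, 2020). Along a cycle there is no contraction. In related models the phase only diffuses on the time scale $N$ (Giacomin, Poquet and Shapira, 2018; Luçon and Poquet, 2021), which suggests a cost of order $N^2$ for approaching equilibrium by thinning. For the present diffusion, Löcherbach (2019) obtained the invariant law at the level of large deviations. The perfect samplers for Hawkes processes that we know of rest on a subcritical structure of clusters or ancestors (Møller and Rasmussen, 2005; Chen, 2020; Gonçalves and Mauffret, 2026). For reaction networks, Petrack and Doty (2025) simulate exactly at less than one operation per event, but their cost grows with both the size and the horizon.

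We answer both questions around a linearly stable orbit, in three steps.

First, we expand the two invariant laws to all orders in total variation (Theorem 1). The rates need to be smooth only near the orbit. The laws are conditioned on a neighbourhood of the orbit, so other attractors are allowed, and the conditioning can be dropped when the basin is dense.

Second, under the same assumptions, we find the exact order of the diffusion error at equilibrium, with its constant (Theorem 2).

Third, for globally smooth rates with bounded derivatives and large $N$, we construct an exact sampler of the cascade at equilibrium whose expected cost is bounded in $N$ (Theorem 3). The cost is measured in a real-number model that includes finitely many $N$-independent functions attached to the orbit.

Several ingredients are borrowed. Invariant laws near a noisy cycle were studied by Holland (1978), and their Gaussian shape is familiar from formal calculations (Vance and Ross, 1996). Comparing equilibria through generators follows Gurvich (2014), and integration by parts in the jump times goes back to Carlen and Pardoux (1990). Turning a local expansion into an exact sampler through a rarely used slow branch is an idea of Devroye (1988) for sums of independent variables; see also Göbel, Liu, Manurangsi and Pappik (2024). The main work here is a stability estimate that loses only a power of $N$, despite the neutral direction and the degenerate noise, together with a fast enough computation of the unknown invariant density.

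Section 1 sets up the model. Section 2 treats the invariant laws and Section 3 the sampler. Three technical lemmas are proved in Appendix A.

## 1 Model and notations

### 1.1 Finite particle system and diffusion

There are $K\ge2$ populations, indexed modulo $K$. Population $k$ has $N_k=p_kN$ neurons, with $p_k>0$ fixed, and each of them fires at rate $f_k(\bar X^{k,1}_{t-})$. Let $\bar Z^k$ be the spike count of population $k$ divided by $N_k$. For the kernels $c_ke^{-\nu_kt}t^{\eta_k}/\eta_k!$, with $c_k=\pm1$, $\nu_k>0$ and $\eta_k\ge1$, the cascade solves

$$
d\bar X^{k,j}=(-\nu_k\bar X^{k,j}+\bar X^{k,j+1})\,dt\quad(j\le\eta_k),\qquad d\bar X^{k,\eta_k+1}=-\nu_k\bar X^{k,\eta_k+1}dt+c_k\,d\bar Z^{k+1}.
$$

Its dimension is $\kappa=\sum_k(\eta_k+1)$. Let $A$ be the matrix of the linear part and $F_k(x)=p_kf_k(x^{k,1})$. Let $v_k$ be $c_{k-1}/p_k$ times the basis vector of index $(k-1,\eta_{k-1}+1)$. The generator of $\bar X$ is

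$$
\bar{\mathcal A}\varphi(x)=Ax\cdot\nabla\varphi(x)+N\sum_kF_k(x)\,[\varphi(x+v_k/N)-\varphi(x)].
$$

The mean-field equation is $\dot x=b(x):=Ax+\sum_kv_kF_k(x)$, with flow $\phi_t$. The diffusion approximation $Y$ has generator

$$
\mathcal A^Y=b\cdot\nabla+N^{-1}\mathcal D,\qquad \mathcal D=\tfrac12\sum_kF_k\,(v_k\cdot\nabla)^2 .
$$

Assumptions (A) and (B) below are in force throughout. Assumption (C) is used only where it is mentioned.

**(A)** The $f_k$ are positive, bounded and Lipschitz.

**(B)** The mean-field equation has a non-constant periodic solution $\gamma$, of minimal period $T_0$. Each $f_k$ is $C^\infty$ near the range of $\gamma^{k,1}$, and the $\kappa-1$ non-trivial Floquet multipliers have modulus less than one.

**(C)** The basin $\mathcal B$ of the orbit $\mathcal O=\gamma(\mathbb R)$ is dense in $\mathbb R^\kappa$.

**Remark 1.** Here is a family satisfying all three assumptions. Take $K=2$, $\nu_k=1$, $c_1=-1$, $c_2=1$, and
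$$f_1(u)=a+\beta\tanh(u+a),\qquad f_2(u)=a+\beta\tanh(u-a),$$
where $a>\beta$ and $\rho=\beta^{2/\kappa}$ is slightly larger than $1/\cos(\pi/\kappa)$.

After centring and rescaling, the equation reads $\dot\xi_i=-\xi_i+s_ih_{i+1}(\xi_{i+1})$, with signs $s_i$ of product $-1$. Every $h_i$ has slope $\rho$ at $0$; two are rescaled hyperbolic tangents and the others are linear. The function $V=\sum_i\int_0^{\xi_i}h_i$ of Arcak and Sontag (2006) satisfies
$$\dot V\le-\sum_ih_i(\xi_i)\,[\xi_i-\cos(\pi/\kappa)h_i(\xi_i)].$$
At $\rho=1/\cos(\pi/\kappa)$ the equilibrium is therefore globally asymptotically stable, by LaSalle's principle. At this value one pair of the eigenvalues $-1+\rho e^{i\pi(2j-1)/\kappa}$ crosses the imaginary axis. The Hopf bifurcation is supercritical, since there are no quadratic terms and the cubic terms lower the gains. Just beyond it, every trajectory enters a small neighbourhood of the equilibrium. It then converges to the new orbit, unless it lies on the stable manifold of the equilibrium, which has codimension two.

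### 1.2 Notations

The symbols $X,P_t,\mathcal A,\pi$ refer to either process, its semigroup, its generator and its invariant law. We write $\bar\pi$ and $\pi^Y$ to distinguish the two laws. Constants $C,c>0$ may depend on the model and on fixed sets or orders, but not on $N$. All statements are for $N$ large enough, and $\varepsilon=N^{-1/2}$.

A set $D$ is *admissible* if it is a compact neighbourhood of $\mathcal O$ contained in $\mathcal B$. We put $\pi_D=\pi(\cdot\mid D)$ and $d(x)=\operatorname{dist}(x,\mathcal O)$.

The norm $\|\cdot\|$ is the total variation norm of a measure, which is the $L^1$ norm for densities. The overlap $\operatorname{ov}(\mu,\mu')$ is the mass of $\mu\wedge\mu'$. By concavity, if a kernel $M$ has $\operatorname{ov}(M(x,\cdot),M(x',\cdot))\ge\alpha$ for all $x,x'\in E$, then

$$
\operatorname{ov}(\mu M,\mu'M)\ge\alpha\min\{\mu(E),\mu'(E)\}.\tag{1}
$$

The Jordan form of $A$ gives $|e^{At}|\le C_0e^{-\lambda t}$ for some $\lambda>0$. It also shows that $(A;v_1,\dots,v_K)$ is controllable. As $A$ is invertible, we can fix disjoint closed intervals $I_1,\dots,I_\kappa\subset(0,1)$ of positive length and populations $k_1,\dots,k_\kappa$ such that

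$$
\big(Ae^{A(1-s_i)}v_{k_i}\big)_{i\le\kappa}\ \text{ is invertible whenever } s_i\in I_i \text{ for all } i.\tag{2}
$$

Both processes solve $dX=b(X)dt+d\mathcal M$, where the martingale $\mathcal M$ has jumps at most $C/N$ and bracket at most $C\,dt/N$. Bernstein's inequality, combined with variation of constants and with Grönwall's lemma respectively, gives

$$
\mathbb P_x\big(|X_t|>C_0e^{-\lambda t}|x|+R\big)\le Ce^{-cNR}\qquad(t\ge0,\ R\ge R_0),\tag{3}
$$

$$
\mathbb P_x\Big(\sup_{s\le t}|X_s-\phi_s(x)|>r\Big)\le Ce^{-c_tN\min(r,r^2)}.\tag{4}
$$

Both processes are Feller. By (3) they have invariant laws, and every invariant law satisfies

$$
\pi(|x|>R)\le Ce^{-cNR}\qquad(R\ge R_0).\tag{5}
$$

## 2 The invariant laws near the periodic orbit

### 2.1 Expansion to all orders

The normal bundle of $\mathcal O$ is trivial. We may thus fix a smooth chart
$$x=\Psi(\theta,z)=\gamma(\theta)+E(\theta)z,\qquad \theta\in\mathbb R/T_0\mathbb Z,\quad z\in\mathbb R^{\kappa-1},\quad |z|<r_1.$$
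The radius $r_1$ is so small that the closure of the image lies in the interior of the admissible set under consideration, and in the region where the rates are smooth. In this chart the mean-field equation reads
$$\dot\theta=1+O(|z|),\qquad \dot z=\Lambda(\theta)z+O(|z|^2).$$
By (B), the fundamental matrix $\Phi(\theta,s)$ of $\Lambda$ decays exponentially in $\theta-s$.

Let $g_k(\theta)$ be the derivative of $z$ at $\gamma(\theta)$ in the direction $v_k$, and put

$$
\Sigma(\theta)=\int_{-\infty}^\theta\sum_kF_k(\gamma(s))\,\big(\Phi(\theta,s)g_k(s)\big)^{\otimes2}\,ds .
$$

The variational equation along $\gamma$, with inputs in the directions $v_k$, is controllable. Indeed, its term $\sum_kv_k\nabla F_k\cdot\xi$ can be absorbed in the input. Hence $\Sigma(\theta)$ is positive definite.

Let $\mathsf n_\theta$ be the centred Gaussian density with covariance $\Sigma(\theta)$. Let $\mathcal H$ be the space of functions $P(\theta,y)\mathsf n_\theta(y)$, where $P$ is a polynomial in $y$ with smooth periodic coefficients. Fix a smooth cut-off $\chi$, equal to $1$ near $0$ and supported in $\{|z|<r_1\}$. For $\varrho\in\mathcal H$, let $q[\varrho]$ be the density on $\mathbb R^\kappa$ of the image of $\chi(\varepsilon y)\varrho(\theta,y)\,d\theta\,dy$ under $(\theta,y)\mapsto\Psi(\theta,\varepsilon y)$.

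**Theorem 1 (Expansion of the invariant laws).** *Suppose (A) and (B). For large $N$, each process has a unique invariant law. For each process there are $\varrho_0,\varrho_1,\ldots\in\mathcal H$, independent of $N$, with $\varrho_0=\mathsf n_\theta/T_0$, such that for every admissible $D$ and every $n\ge0$,*

$$
\Big\|\pi_D-\sum_{j=0}^nN^{-j/2}q[\varrho_j]\Big\|\le C N^{-(n+1)/2}.
$$

*If (C) also holds, $\pi_D$ may be replaced by $\pi$.*

In particular, the limit law is the time average along $\gamma$. Under (B) and (C), this confirms what Chevallier, Melnykova and Tubikanec expected about its support.

### 2.2 Approximate solutions of the stationary equation

The next two lemmas are proved in Appendix A. In the first one, the running time is randomized over a period, which avoids any study of phase diffusion.

**Lemma 1 (Attraction and overlap).** *Let $D$ be admissible and let $U$ be a neighbourhood of $\mathcal O$.*

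*(i) There is $t_0$ such that $P_t(x,U^c)\le Cte^{-cN}$ for $x\in D$ and $t\ge t_0$.*

*(ii) There is a random time $\tau\in[t_0,CN]$, independent of the process, such that $M_0=\mathbb E[P_\tau]$ satisfies $\operatorname{ov}(M_0(x,\cdot),M_0(x',\cdot))\ge c\varepsilon$ for $x,x'\in D$.*

**Lemma 2 (Reachability).** *Let $D$ be admissible and $R>0$. There is $t_1$ such that $P_{t_1}(x,D)\ge e^{-CN}$ for $|x|\le R$. Under (C), for every $\delta>0$ and every sufficiently large fixed $t_1$, the bound improves to $e^{-\delta N}$.*

**Proposition 1 (Concentration).** *The invariant law is unique. For $D$ and $U$ as in Lemma 1,*
$$\pi(D)\ge e^{-CN},\qquad \pi_D(U^c)\le Ce^{-cN}.$$
*Under (C), also $\pi(D^c)\le Ce^{-cN}$.*

*Proof.* By Lemma 2 and (5), every invariant law gives mass at least $e^{-CN}$ to $D$. Suppose there were two. The normalized positive and negative parts of their difference would be mutually singular invariant laws, both charging $D$. This contradicts Lemma 1(ii) and (1).

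If $M$ is a mixture of the kernels $P_t$, invariance gives $\pi\ge\pi(D)\,\pi_DM$. Therefore

$$
\pi_D\ge(\pi_DM)|_D.\tag{6}
$$

Taking $M=P_{t_0}$ and using Lemma 1(i) for $U\cap D$ bounds $\pi_D(U^c)$.

Under (C), balance the flows out of and into $D$ over a time $t_1\ge t_0$:

$$
Ct_1e^{-cN}\ge\int_DP_{t_1}(x,D^c)\,d\pi=\int_{D^c}P_{t_1}(x,D)\,d\pi\ge e^{-\delta N}\pi(\{|x|\le R_0\}\setminus D).
$$

The constant $c$ does not depend on $\delta$. Choose $\delta=c/2$ and use (5). ∎

**Proposition 2 (Stability).** *Let $u\in C_c^2$ with $\int u=1$, and suppose that the rates are smooth near its support. If $u$ is supported in an admissible $D$, then*

$$
\|u-\pi_D\|\le CN^3\|\mathcal A^*u\|+Ce^{-cN}\|u\|.\tag{7}
$$

*If $u$ is supported in $\{|x|\le R\}$ with $R\ge N$, then*

$$
\|u-\pi\|\le R^2e^{CN}\|\mathcal A^*u\|+Ce^{-R}\|u\|.\tag{8}
$$

*Proof.* For $\varphi\in C_b^\infty$,

$$
\int u\,(P_t\varphi-\varphi)=\int_0^t\!\int(\mathcal A^*u)\,P_s\varphi\,dx\,ds .
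$$

For rates in $C_b^\infty$ that are bounded below, this is the backward equation integrated against $u$. The general case follows by approximating the rates uniformly by such rates, without changing them near the support of $u$. Thus $\|uP_t-u\|\le t\|\mathcal A^*u\|$.

Let $E$ be a set of positive $\pi$-measure containing the support of $u$. Let $M=\mathbb E[P_\tau]$ with $\tau\le t$. Suppose that for all $x,x'\in E$ the overlap of $M(x,\cdot)$ and $M(x',\cdot)$ is at least $\alpha$, and that $M(x,E^c)\le\delta$. Couple two chains maximally at each step. This gives, for $x,x'\in E$,

$$
\|M^l(x,\cdot)-M^l(x',\cdot)\|\le2(e^{-\alpha l}+2l\delta).
$$

Inequality (6), which holds with $E$ in place of $D$, gives $\|\pi_E-\pi_EM^l\|\le2l\delta$. Comparing successively $u$, $uM^l$, $\pi_EM^l$ and $\pi_E$, we obtain

$$
\|u-\pi_E\|\le lt\,\|\mathcal A^*u\|+6(e^{-\alpha l}+l\delta)\|u\|.
$$

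For (7), take $E=D$, $M=M_0$ and $l=N^2$, and use Lemma 1.

For (8), take $E=\{|x|\le R\}$ and $M=P_{C\log R}P_{t_1}M_0$. By (3), the first factor puts mass at least $1/2$ on a fixed ball. Lemma 2, Lemma 1(ii) and (1) then give $\alpha=e^{-CN}$. Also $\delta\le Ce^{-cNR}$ by (3), and $t\le CR$. Take $l=\lceil R/\alpha\rceil$, and use (5) to replace $\pi_E$ by $\pi$. ∎

### 2.3 Proof of Theorem 1

In the variables $(\theta,y)$, with $z=\varepsilon y$, put $D_k=\varepsilon\,v_k\cdot\nabla_x$. This is a vector field whose coefficients are smooth functions of $(\theta,\varepsilon y,\varepsilon)$, and it reduces to $g_k(\theta)\cdot\nabla_y$ at $\varepsilon=0$. Formally,

$$
\bar{\mathcal A}=b\cdot\nabla_x+\sum_{l\ge2}\frac{\varepsilon^{l-2}}{l!}\sum_kF_kD_k^l,\tag{9}
$$

and $\mathcal A^Y$ retains only the term $l=2$ of the sum. Expanding the coefficients gives a formal series $\mathcal A=\sum_j\varepsilon^j\mathcal L_j$. Each $\mathcal L_j$ is a differential operator that annihilates constants. Its coefficients are polynomial in $y$ and smooth and periodic in $\theta$. For both processes,

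$$
\mathcal L_0=\partial_\theta+\Lambda y\cdot\nabla_y+\tfrac12\sum_kF_k(\gamma(\theta))(g_k\cdot\nabla_y)^2 .
$$

The adjoints $\mathcal L_j^*$, taken for $d\theta\,dy$, map $\mathcal H$ into the functions of $\mathcal H$ with zero integral. For $\varrho\in\mathcal H$ we claim that

$$
\Big\|\mathcal A^*q[\varrho]-\sum_{j\le n}\varepsilon^jq[\mathcal L_j^*\varrho]\Big\|\le C\varepsilon^{n+1}.\tag{10}
$$

Indeed, each $x$-derivative of $F_kq[\varrho]$ costs a factor $\varepsilon^{-1}$ in $L^1$. Stopping the Taylor expansion of the jump term at $l=n+2$ therefore leaves an error $CN^{-(n+2)}\varepsilon^{-(n+3)}=C\varepsilon^{n+1}$. The Taylor remainders of the coefficients are bounded by $\varepsilon^{n+1}$ times polynomials in $|y|$, and they are integrated against Gaussian densities. Terms containing a derivative of $\chi$ are exponentially small.

Next we solve $\mathcal L_0^*\varrho=h$ for $h\in\mathcal H$ with zero integral. Write $\varrho=P(\theta,\nabla_y)\mathsf n_\theta$ and $h=H(\theta,\nabla_y)\mathsf n_\theta$, where $P(\theta,\xi)$ and $H(\theta,\xi)$ are polynomials in $\xi$. Since
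$$\Sigma'=\Lambda\Sigma+\Sigma\Lambda^T+\sum_kF_k(\gamma)\,g_kg_k^T,$$
a Fourier transform in $y$ turns the equation into

$$
-\partial_\theta P+\Lambda^T\xi\cdot\nabla_\xi P=H.
$$

This equation respects the homogeneous degree in $\xi$. In degree zero it has a periodic solution with zero mean, because $h$ has zero integral. In each positive degree its periodic solution is

$$
P(\theta,\xi)=-\int_{-\infty}^\theta H\big(s,\Phi(\theta,s)^T\xi\big)\,ds.\tag{11}
$$

We have $\mathcal L_0^*\varrho_0=0$. We can thus define $\varrho_n\in\mathcal H$ recursively by

$$
\mathcal L_0^*\varrho_n=-\sum_{j=1}^n\mathcal L_j^*\varrho_{n-j},\qquad\iint\varrho_n=0.
$$

Put $q_n=\sum_{j\le n}\varepsilon^jq[\varrho_j]$. By (10), $\|\mathcal A^*q_n\|\le C\varepsilon^{n+1}$. Moreover $\|q_n\|\le C$ and $\int q_n=1+O(e^{-cN})$. Apply (7) to the normalization of $q_{n+6}$, and discard the last six terms. Uniqueness and the assertion under (C) follow from Proposition 1. ∎

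### 2.4 The error of the diffusion approximation at equilibrium

Define

$$
c_*=\frac1{6T_0}\int_0^{T_0}\!\!\int_{\mathbb R^{\kappa-1}}\Big|\int_{-\infty}^\theta\sum_kF_k(\gamma(s))\big(\Phi(\theta,s)g_k(s)\cdot\nabla_y\big)^3\mathsf n_\theta(y)\,ds\Big|\,dy\,d\theta .
$$

**Theorem 2 (Sharp error at equilibrium).** *Suppose (A) and (B), and let $D$ be admissible. Then $c_*>0$ and*

$$
\|\bar\pi_D-\pi^Y_D\|=c_*N^{-1/2}+O(N^{-1}).
$$

*For every bounded measurable $\varphi$ that is smooth near $\mathcal O$,*
$$\bar\pi_D(\varphi)-\pi^Y_D(\varphi)=O(N^{-2}).$$
*If (C) also holds, both statements hold for $\bar\pi$ and $\pi^Y$.*

*Proof.* By (9), the operators $\mathcal L_1$ of the two processes differ by $\frac16\sum_kF_k(\gamma)(g_k\cdot\nabla_y)^3$. By (11), the $L^1$ distance between their functions $\varrho_1$ is $c_*$. Theorem 1 with $n=1$ gives the first expansion.

If $c_*=0$, the cubic form $\sum_kF_k(\gamma(\theta))(g_k(\theta)\cdot\xi)^3$ vanishes for every $\theta$. Some potential $\gamma^{k,1}$ is non-constant, since otherwise all coordinates of $\gamma$ would be constant. Take $\theta$ where its derivative is non-zero. As all $\eta_k\ge1$, the vector $\gamma'(\theta)$ is not in the span of the $v_k$. The vectors $g_k(\theta)$ are then linearly independent, so the cubic form does not vanish. Hence $c_*>0$.

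Let $\langle\varphi\rangle$ be the time average of $\varphi$ along $\gamma$. There is a smooth $\psi$, supported in the chart, such that

$$
b\cdot\nabla\psi=\varphi-\langle\varphi\rangle+O(d^4)\quad\text{on }D.
$$

To construct it, take a polynomial of degree three in $z$ times the cut-off $\chi(z)$, and solve degree by degree. Each equation has the form $(\partial_\theta+\Lambda z\cdot\nabla_z)\psi_j=H_j$. For $j=0$, the right side has zero mean. For $j\ge1$, the periodic solution is $-\int_\theta^\infty H_j(s,\Phi(s,\theta)z)\,ds$.

For both processes, $\mathcal A\psi=b\cdot\nabla\psi+N^{-1}\mathcal D\psi+O(N^{-2})$, and $\mathcal A\psi$ vanishes outside $D$. Thus $\pi_D(\mathcal A\psi)=0$. Theorem 1 gives $\pi_D(d^4)=O(N^{-2})$, so

$$
\pi_D(\varphi)=\langle\varphi\rangle-N^{-1}\pi_D(\mathcal D\psi)+O(N^{-2}).
$$

The same identity applied to $\mathcal D\psi$ gives $\pi_D(\mathcal D\psi)=\langle\mathcal D\psi\rangle+O(N^{-1})$. The first two terms of $\pi_D(\varphi)$ are therefore the same for both processes. The last assertion follows from Proposition 1. ∎

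## 3 Perfect simulation of the cascade

From now on only the cascade is considered, and each $f_k$ belongs to $C_b^\infty(\mathbb R)$.

We work in the real-number model of Devroye (1986). Arithmetic, comparisons, integer parts, elementary functions, uniform random variables and evaluations of the $f_k$ have unit cost. We also charge unit cost for evaluating the chart, its inverse and its Jacobian, $\chi$, $\Sigma$, and the coefficients of $\varrho_1,\dots,\varrho_n$ for one fixed $n$. These finitely many functions do not depend on $N$. Apart from the choice of chart and cut-off, they are obtained from the orbit by solving linear differential equations. The algorithm stores finitely many constants depending on the model, and uses no preprocessing that depends on $N$.

**Theorem 3 (Perfect simulation at bounded cost).** *Suppose (A), (B) and $f_k\in C_b^\infty$. Let $D$ be an admissible finite union of non-degenerate closed boxes. In the above model of computation there are an algorithm and constants $N_0,C$ such that, for every $N\ge N_0$, the output has exactly the law $\bar\pi_D$ and the expected cost is at most $C$. If (C) also holds, the same is true with $\bar\pi$ in place of $\bar\pi_D$.*

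Starting the thinning algorithm from a sample of $\bar\pi$ then produces exactly stationary spike trains, with no burn-in.

We treat both cases together. Let $S=D$, or $S=\mathbb R^\kappa$ under (C), and let $\bar p$ be the density of $\bar\pi(\cdot\mid S)$. Its existence is part of the next lemma.

### 3.1 Bounds on the invariant density

**Lemma 3 (Regularity).** *For every $m$ there is $C_m$ such that, for large $N$, the law $\bar\pi$ has a density $p$ with*

$$
\|p\|_{C^m(\mathbb R^\kappa)}\le N^{C_m},\qquad\|p\|_{C^m(D)}\le N^{C_m}\bar\pi(D).
$$

The proof is in Appendix A.3. We use the lemma through the Gagliardo–Nirenberg inequality. If $E$ is compact and contained in the interior of $E'$, and $m<m'$, then

$$
\|e\|_{C^m(E)}\le C\,\|e\|_{L^1(E')}^{1-\vartheta}\,\|e\|_{C^{m'}(E')}^{\vartheta},\qquad\vartheta=\frac{m+\kappa}{m'+\kappa}.\tag{12}
$$

We also use an elementary estimate. If $Q\subset S$ is a cube of side $\ell$ containing $x$, then for every integrable $u$,

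$$
\Big|\bar p(x)-\ell^{-\kappa}\int_Qu\Big|\le N^C\ell+\ell^{-\kappa}\int_Q|\bar p-u|.\tag{13}
$$

Such a cube exists for every $x\in S$ and every $\ell$ below a fixed constant.

**Proposition 3 (Envelope).** *Put $a=1/(2\kappa+2)$. For every $L$ there is $n$ such that, for large $N$,*

$$
|\bar p(x)-q_n(x)|\le w(x):=N^{-L}e^{-a|x|}\qquad(x\in\mathbb R^\kappa).
$$

*Proof.* Both functions vanish outside $S$. Let $x\in S$, and let $Q\subset S$ be a cube of side $\ell\le1$ containing $x$. The integral $\int_Q|\bar p-q_n|$ is at most $C\varepsilon^{n+1}$ by Theorem 1, and at most $Ce^{-|x|}$ by (5). It is thus at most $\delta=C\varepsilon^{(n+1)/2}e^{-|x|/2}$.

The function $q_n$ has Lipschitz constant at most $C_nN^{\kappa/2}$. Taking $\ell=\delta^{1/(\kappa+1)}$ in (13) gives
$$|\bar p(x)-q_n(x)|\le C_nN^C\delta^{1/(\kappa+1)},$$
where the exponent $C$ does not depend on $n$. It remains to take $n$ large. ∎

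### 3.2 Computing the density to arbitrary accuracy

An asymptotic expansion cannot settle every acceptance test for a fixed $N$. The remaining tests need a convergent method. Its cost may be polynomial in $N$, but it must grow more slowly than the inverse of the accuracy.

**Proposition 4 (Evaluation).** *There is $C_*$ such that, for large $N$, every $x\in S$ and every $\zeta\in(0,1)$, the value $\bar p(x)$ can be computed within $\zeta$ at cost at most $N^{C_*}\zeta^{-1/2}$.*

*Proof.* Take $\ell=\zeta/(2N^C)$ in (13). It then suffices to compute, for each $\sigma\in(0,1)$, a piecewise polynomial within $\sigma$ of $\bar p$ in $L^1$, at cost $N^C\sigma^{-1/(2\kappa+2)}$.

*Step 1: a least-squares problem.* Fix an integer $m\ge2$, to be chosen later, and a mesh $h$. We consider two settings.

- In the *local* setting, $\Omega=D$, $R=1$ and $\delta=e^{-cN}$.
- In the *global* setting, $\Omega$ is the cube inscribed in the ball of radius $R\ge N$, and $\delta=e^{-cR}$.

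Here $c>0$ is small and does not depend on $m$. Write $\Pi$ for any factor bounded by $(NR)^{C}$, where this exponent may depend on $m$.

Let $V_h$ be the span of the tensor-product B-splines of degree $m+1$ on the grid $h\mathbb Z^\kappa$ whose supports lie in $\Omega$. In $\bar{\mathcal A}^*$, replace each $F_k$ by a piecewise polynomial interpolant with uniform error $Ch^m$. Call the resulting operator $\mathcal A_h^*$, so that

$$
\|(\mathcal A_h^*-\bar{\mathcal A}^*)u\|_{L^2}\le CNh^m\|u\|_{L^2}.
$$

With $\omega=h^m+\delta$, let $u$ minimize

$$
\|\mathcal A_h^*u\|_{L^2}^2+\omega^2\|u\|_{L^2}^2\qquad\text{over }u\in V_h\text{ with }\textstyle\int u=1.
$$

All coefficients of this problem are integrals of polynomials over boxes. Its dimension is at most $(CR/h)^\kappa$. Gaussian elimination therefore finds $u$ at cost $(CR/h)^{3\kappa}$.

*Step 2: a competitor.* Let $g=\chi_\Omega\,p/\bar\pi(D)$ in the local setting and $g=\chi_\Omega\,p$ in the global one. Here $\chi_\Omega$ is a smooth cut-off supported in the interior of $\Omega$, with bounded derivatives. It equals one near $\mathcal O$ in the local setting, and except within distance two of $\partial\Omega$ in the global setting. Lemma 3 gives $\|g\|_{C^{m+1}}\le\Pi$.

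Consider a neighbourhood of the region where $\chi_\Omega$ varies. By Proposition 1 or by (5), the density that is being cut off has mass exponentially small there, in $N$ or in $R$ respectively. By Lemma 3 and (12) with orders $1$ and $2$, this density and its gradient are at most $\Pi\delta$ there. Since $\bar{\mathcal A}^*p=0$, we obtain

$$
\|\bar{\mathcal A}^*g\|_{L^2}+\Big|\int g-1\Big|\le\Pi\delta .
$$

Spline quasi-interpolation (de Boor and Fix, 1973) gives $g_h\in V_h$ with $\|g_h-g\|_{C^1}\le Ch^m\|g\|_{C^{m+1}}$. If $\Pi\omega\le1/2$, as will be the case below, $g_h$ can be normalized to have integral one. The minimum in Step 1 is then at most $(\Pi\omega)^2$. Consequently the minimizer satisfies

$$
\|u\|\le\Pi,\qquad\|\bar{\mathcal A}^*u\|\le\Pi\omega.\tag{14}
$$

*Step 3: moderate accuracy.* In the local setting, (7), (14) and Proposition 1 give

$$
\|u-\bar p\|\le\Pi\,(h^m+e^{-cN}).
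$$

Put $c_0=c/2$, which does not depend on $m$. If $\sigma\ge e^{-c_0N}$, the choice $h=(\sigma/4\Pi)^{1/m}$ gives accuracy $\sigma$, at cost $N^C\sigma^{-3\kappa/m}$.

*Step 4: high accuracy.* Let $\sigma<e^{-c_0N}$. In the global setting, (8) and (14) give

$$
\|u-p\|\le e^{CN}\,\Pi\,(h^m+e^{-cR}).
$$

Since $\bar\pi(S)\ge e^{-CN}$, passing to $u\mathbf 1_S/\int_Su$ costs one more factor $e^{CN}$. These exponential factors do not depend on $m$, and $e^{CN}\le\sigma^{-C/c_0}$. It is therefore enough that
$$\Pi\,(h^m+e^{-cR})\le\sigma^{C'},$$
for a constant $C'$ independent of $m$.

Take $R=C''\log(1/\sigma)$ with $C''$ large, which ensures $R\ge N$. Take $h=(\sigma^{C'}/2\Pi)^{1/m}$. The cost is at most
$$N^C\big(\log(1/\sigma)\big)^C\sigma^{-3\kappa C'/m}.$$
Choosing $m$ large completes the proof. ∎

### 3.3 Simulation algorithm

Take $L=2C_*$ in Proposition 3, and write $q=q_n$ for the corresponding expansion. Then

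$$
\bar p=(q-w)_++\big[\bar p-(q-w)_+\big],\qquad0\le\bar p-(q-w)_+\le2w.\tag{15}
$$

Let $\mathsf m$ be the law of $(\theta,y)$ with $\theta$ uniform and $y$ an independent centred Gaussian vector, whose covariance is a multiple of the identity larger than $2\Sigma(\theta)$ for all $\theta$. Let $G$ be the density of the image of $C_{\mathsf m}\mathsf m$, restricted to $\{|\varepsilon y|<r_1\}$, under $(\theta,y)\mapsto\Psi(\theta,\varepsilon y)$. For a large enough constant $C_{\mathsf m}$, independent of $N$, we have $|q|\le G$. Put $Z=C_{\mathsf m}+2\int w$.

**Algorithm 1.** Repeat the following round until a point is accepted.

1. With probability $C_{\mathsf m}/Z$, use the *fast branch*. Draw $(\theta,y)\sim\mathsf m$, and reject if $|\varepsilon y|\ge r_1$. Otherwise put $x=\Psi(\theta,\varepsilon y)$, and accept it with probability $(q(x)-w(x))_+/G(x)$.
2. With the remaining probability, use the *slow branch*. Draw $x$ with density proportional to $w$, and reject if $x\notin S$. Otherwise draw $V$ uniform on $[0,1]$, and accept $x$ if
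$$\Delta:=\bar p(x)-(q(x)-w(x))_+-2Vw(x)>0.$$
To find the sign of $\Delta$, compute $\bar p(x)$ within $2^{-j}w(x)$ for $j=1,2,\dots$, and stop as soon as the sign is certain.

*Proof of Theorem 3.* By (15), one round outputs a point with sub-probability density $\bar p/Z$. The final output therefore has density $\bar p$, and the mean number of rounds is $Z\le C$. The fast branch has bounded cost.

In the slow branch, stage $j+1$ is needed only if $|\Delta|\le2^{1-j}w(x)$. Given $x$, this has probability at most $2^{1-j}$. By Proposition 4, the conditional expected cost is at most

$$
\sum_{j\ge1}C2^{-j}N^{C_*}\big(2^{-j}w(x)\big)^{-1/2}\le CN^{C_*}w(x)^{-1/2}.
$$

The slow branch thus contributes at most
$$CN^{C_*}\int w^{1/2}\le CN^{C_*-L/2}=C$$
to the expected cost of a round. Wald's identity concludes the proof. ∎

## Conclusions

Around a linearly stable orbit, the diffusion reproduces smooth equilibrium averages of the network up to $O(N^{-2})$. It misses the equilibrium law by a term of exact order $N^{-1/2}$, which comes from the third cumulant of the spikes. For globally smooth rates and large $N$, this error need not be accepted in order to save computation: the equilibrium of the cascade itself can be sampled exactly at bounded cost. Without a dense basin, these statements concern the laws conditioned on a neighbourhood of the orbit.

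Some limitations remain. The constants of the sampler are not explicit, so Theorem 3 is a complexity result rather than a ready implementation. We have not verified (B) or (C) for the particular rates used by Chevallier, Melnykova and Tubikanec. Those rates are not smooth at $\log20$, so Theorem 3 does not cover them. Theorems 1 and 2 apply to any of their linearly stable orbits whose potentials avoid that value.

## A Proofs

### A.1 Proof of Lemma 1

We use two known criteria for convergence in total variation.

- Centred and normalized sums of i.i.d. square-integrable vectors converge in total variation to their Gaussian limit if their law has a non-zero absolutely continuous component. This is Prokhorov's theorem; see Bally and Caramellino (2016).
- If $\mathbb R^\kappa$-valued Wiener functionals converge in $\mathbb D^{1,p}$ for some $p\ge\kappa$, and the limit has an almost surely invertible Malliavin matrix, then their laws converge in total variation (Alexandrova, Bogachev and Pilipenko, 1999).

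*Step 1: attraction.* By (B), $d(\phi_t(x))\le Ce^{-ct}d(x)$ on $D$. Choose $r$ so small that $\{d\le(C+1)r\}\subset U\cap D$. Choose $t_0\ge1$ such that $d(\phi_{t_0}(x))\le\frac12\min\{d(x),r\}$ on $D$. Put

$$
\xi_j=\sup_{s\le t_0}|X_{jt_0+s}-\phi_s(X_{jt_0})|.
$$

By (4), $\mathbb P(\xi_j>r/2)\le Ce^{-cN}$ and $\mathbb E\xi_j\le C\varepsilon$. As long as all $\xi_j\le r/2$, the path lies in $U\cap D$ after time $t_0$, and

$$
d(X_{jt_0})\le C2^{-j}+\sum_{i<j}2^{i+1-j}\xi_i .
$$

A union bound proves (i).

Markov's inequality also shows that, with probability at least $1/2$, the point $X_{Nt_0}$ is within $C\varepsilon$ of some $\gamma(\theta)$. By (4), with conditional probability at least $1/2$, the path then stays within $C'\varepsilon$ of $\gamma(\theta+\cdot)$ for a whole period. In that case it spends a time at least $\varepsilon$ in

$$
B_N=\{x:|x-\gamma(0)|\le C''\varepsilon\}.
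$$

If $s$ is uniform on $[0,T_0]$, we conclude that $\mathbb P_x(X_{Nt_0+s}\in B_N)\ge c\varepsilon$. Take $\tau=Nt_0+s+1$. By (1), it remains to prove

$$
\operatorname{ov}(P_1(x,\cdot),P_1(x',\cdot))\ge c\qquad(x,x'\in B_N).\tag{16}
$$

By (4), changing the rates away from $\mathcal O$ changes these laws by $o(1)$ in total variation. We may therefore assume that the rates are in $C_b^\infty$ and bounded below.

*Step 2: overlap for the diffusion.* Consider starting points $\gamma(0)+\varepsilon\xi_N$ with $\xi_N\to\xi$. By the small-noise expansion (Watanabe, 1987), $(Y_1-\gamma(1))/\varepsilon$ converges in every $\mathbb D^{1,p}$ to the solution at time $1$ of the linearized stochastic equation. This limit is Gaussian. Its mean is linear in $\xi$, and its covariance does not depend on $\xi$. The covariance is positive definite, by the controllability of the variational equation.

The second criterion gives convergence in total variation. Two such Gaussian laws with bounded means have overlap bounded below. Arguing along subsequences proves (16).

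*Step 3: overlap for the cascade.* Let $\mathbb P_x$ be the law of the population spike times on $[0,1]$. Let $\mathbb Q$ be the law of independent Poisson processes with intensities $NF_k(\gamma(t))$. Under $\mathbb Q$, the state $X^x$ computed from $x$ and these spikes satisfies
$$\mathbb E_{\mathbb Q}|X^x_t-\gamma(t)|^2\le C/N.$$

Moreover, $(X_1^x-\gamma(1))/\varepsilon$ is the sum of a bounded deterministic vector and of a centred and normalized sum of $N$ i.i.d. compound Poisson vectors. By (2), these vectors have an absolutely continuous component. The first criterion shows that the $\mathbb Q$-laws of $X_1^x$ and $X_1^{x'}$ have overlap at least some $\alpha>0$.

The entropy formula for point processes gives

$$
H(\mathbb Q\mid\mathbb P_x)\le CN\int_0^1\mathbb E_{\mathbb Q}|X^x_t-\gamma(t)|^2dt\le C.
$$

Hence $\mathbb Q(d\mathbb P_x/d\mathbb Q<\beta)\le(C+1)/\log(1/\beta)$. This is at most $\alpha/4$ for a fixed small $\beta$, and the same holds for $x'$. Removing the two exceptional events leaves sub-probability laws with overlap at least $\alpha/2$. The laws $P_1(x,\cdot)$ and $P_1(x',\cdot)$ dominate $\beta$ times these, which proves (16). ∎

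### A.2 Proof of Lemma 2

Consider the controlled equation

$$
\dot x=Ax+\sum_kv_kF_k(x)(1+h_k(t)),\qquad h_k>-1.
$$

For a positive continuous input $(i_k(t))_k$, the solution of $\dot x=Ax+\sum_kv_ki_k$ solves this equation with $h_k=i_k/F_k(x)-1$.

With $i_k=F_k(\gamma(t))$, the solution differs from $\gamma(t)$ by $e^{At}(x-\gamma(0))$. It therefore enters $\mathcal B$ in finite time.

Under (C), take instead small perturbations of $i_k=F_k(\phi_t(x))$ on $[0,1]$. By controllability, their endpoints fill a neighbourhood of $\phi_1(x)$, and this neighbourhood meets $\mathcal B$. Thus $\mathcal B$ is reached with $\int|h|^2$ arbitrarily small.

In either case, put $h=0$ afterwards. The same control sends a neighbourhood of $x$ into a compact subset of $\mathcal B$. Finitely many controls therefore suffice for $\{|x|\le R\}$. At every sufficiently large time $t_1$, all the corresponding trajectories are in a compact subset of the interior of $D$.

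Let $\mathbb Q$ be the law obtained by multiplying the rates of the cascade by $1+h_k$, or by using the controlled drift in the diffusion. The argument for (4) gives $\mathbb Q(X_{t_1}\in D)\ge1/2$. Girsanov's formula gives $H(\mathbb Q\mid\mathbb P_x)\le CN\int|h|^2$. The entropy inequality now yields

$$
P_{t_1}(x,D)\ge\exp\Big(-2CN\int|h|^2-2\log2\Big),
$$

which proves both assertions. ∎

### A.3 Proof of Lemma 3

*Step 1: a smooth thinning construction.* Let $\bar F$ bound all the $F_k$. Let $\chi_0\in C_c^\infty$ take values in $[0,1]$ and equal one on a ball $B$, chosen below. Put $a_0=\min_k\min_{\operatorname{supp}\chi_0}F_k>0$. Fix a non-zero $\psi\in C_c^\infty((0,1))$ with values in $[0,1]$, and extend it with period one.

Construct the stationary cascade on $\mathbb R$ from three independent Poisson streams of candidates per population, with intensities

$$
Na_0\psi(Nt),\qquad Na_0(1-\psi(Nt)),\qquad N\bar F .
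$$

Candidates of the first two streams are accepted with probability $\chi_0(\bar X_{t-})$. Those of the third are accepted with probability $(F_k-a_0\chi_0)(\bar X_{t-})/\bar F$.

Call $[-j-1,-j)$ block $j$, and cut it into $N$ equal slots. The block is *rich* if, for each $i\le\kappa$, some slot inside $-j-1+I_i$ contains exactly one candidate, and this candidate belongs to the first stream of population $k_i$. Blocks are rich independently, each with probability at least $1-Ce^{-cN}$.

Let $\mathcal N_j$ count the candidates in block $j$, and put
$$W_j=N^{-1}\sum_{i\ge j}e^{-\lambda(i-j)}\mathcal N_i.$$
Throughout block $j$ we have $|\bar X|\le CW_j$, wherever its candidates lie and whichever are accepted.

The $\mathcal N_j$ are independent Poisson variables with means at most $2K\bar FN$. Therefore
$$\mathbb E\exp\Big(N\sum_{j<l}W_j\Big)\le e^{C'Nl},$$
where $C'$ does not depend on $B$. Put $R_1=2C'+2$. Outside an event of probability $e^{-Nl}$, fewer than half of the first $l$ blocks have $W_j>R_1$.

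Choose $B$ to contain the ball of radius $CR_1$. Let $J$ be the first rich block with $W_J\le R_1$. For $l\ge1$,

$$
\mathbb P(J\ge l)\le e^{-Nl}+2^l(Ce^{-cN})^{l/2}\le e^{-c'Nl}.\tag{17}
$$

*Step 2: integration by parts.* In block $J$, select the first suitable slot for each $i\le\kappa$. Condition on the number of candidates of every stream in every slot, on $\bar X_{-J-1}$, and on the positions of all unselected candidates. The relative positions $u\in(0,1)^\kappa$ of the selected candidates in their slots then have a density $\psi_*$ proportional to $\prod_i\psi(u_i)$. These candidates are always accepted, because the state lies in $B$.

Let $\mathcal N=\sum_{j\le J}\mathcal N_j$. Let $\mathbf a$ range over the acceptance decisions for the other candidates in $[-J-1,0)$. The conditional expectation of $\varphi(\bar X_0)$ is

$$
\sum_{\mathbf a}\int\varphi\big(x_{\mathbf a}+N^{-2}\Theta(u)\big)\,\Omega_{\mathbf a}(u)\,\psi_*(u)\,du.\tag{18}
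$$

Here $x_{\mathbf a}$ does not depend on $u$, and $\Omega_{\mathbf a}$ is the product of the successive acceptance or rejection probabilities. The Jacobian matrix of $\Theta$ is $-e^{AJ}$ times the matrix in (2). Its inverse, and the derivatives of that inverse up to any fixed order, are bounded by $Ce^{CJ}$.

Moving $u$ does not change the order of the candidates. Each factor of $\Omega_{\mathbf a}$ is therefore smooth in $u$, with bounded derivatives. Apply Leibniz's rule, and sum over the decisions from the last to the first. An undifferentiated factor sums to one, and a differentiated factor sums in absolute value to at most a constant. Thus

$$
\sum_{\mathbf a}|\partial_u^\beta\Omega_{\mathbf a}|\le C(1+\mathcal N)^{|\beta|}.
$$

Replace $\varphi$ by $\partial^\alpha\varphi$ in (18), with $|\alpha|=m$, and integrate by parts $m$ times. There are no boundary terms, since $\psi_*$ has compact support. Using (17), we obtain for large $N$

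$$
|\bar\pi(\partial^\alpha\varphi)|\le CN^{2m}\,\mathbb E\big[e^{CJ}(1+\mathcal N)^m\big]\,\|\varphi\|_\infty\le CN^{3m}\|\varphi\|_\infty .
$$

The Fourier transform of $\bar\pi$ is therefore bounded by $CN^{3m}(1+|\xi|)^{-m}$. As $m$ is arbitrary, Fourier inversion proves the first bound of the lemma.

*Step 3: the relative bound.* Choose an admissible $D'$ containing $D$ in its interior. By Proposition 1, $\bar\pi(D')\le2\bar\pi(D)$. Let $p^{(1)}$ be the density of $\bar X_0$ restricted to the event

$$
\{\bar X_{-1}\in D',\ \text{block }0\text{ is rich},\ \mathcal N_0\le4K\bar FN\}.
$$

With $B$ large enough, Step 2 applies to block $0$ on this event. For every $m'$ it gives
$$\|p^{(1)}\|_{C^{m'}}\le N^{C_{m'}}\bar\pi(D').$$

Given $\bar X_{-1}\in D'$, with probability at least $1-Ce^{-cN}$ the event occurs and $\bar X_0\in D'$. This follows from Proposition 1, (4) and the independence of the candidates in block $0$ from $\bar X_{-1}$. Hence the non-negative function $e=(p-p^{(1)})/\bar\pi(D')$ satisfies

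$$
\|e\|_{L^1(D')}\le Ce^{-cN},\qquad\|e\|_{C^{m'}}\le N^{C_{m'}}e^{CN}.
$$

The second estimate uses Step 2 and $\bar\pi(D')\ge e^{-CN}$. The constants in the two exponentials do not depend on $m'$. Taking $m'$ large in (12) gives $\|e\|_{C^m(D)}\le1$, which proves the second bound of the lemma. ∎
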